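# Correlation without Numbers: The Limits of Correlated Equilibrium in Context-Ordinal Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In classical game theory every Nash equilibrium is a correlated equilibrium, so a correlated equilibrium always exists. Gemp et al. recently defined both concepts for players who only rank their actions and respond by applying a voting rule, and proved that the Nash version exists. We show that the correlated version need not exist, and we measure the failure exactly. Under maximal lotteries, with strict rankings, $n\ge2$ players and $m\ge2$ actions each, the best mediator's recommendations are rejected by a majority margin of $1-2/\min(n,m)$ in the worst case. On an interaction digraph with fractional dichromatic number $\chi_f$ and unrestricted action sets, the worst-case margin is $\max(0,1-2/\chi_f)$ for strict rankings and $1-1/\chi_f$ with ties. We then treat all upper hemicontinuous, population-consistent rules under which every action can win outright. Such a rule guarantees a correlated equilibrium for every number of players if and only if every electorate has an outright winner. For neutral rules on strict rankings that satisfy Young's stronger consistency axiom, these must be the winners of a positional scoring rule.

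## 1 Introduction

Correlated equilibrium describes what a trusted mediator can achieve by giving private advice [2]. It is ordinarily the easier equilibrium concept: it contains Nash equilibrium, its existence follows from linear programming duality [3], and it can be computed efficiently.

Gemp et al. [1] develop equilibrium theory for players who have no numerical utilities. In their *context-ordinal games*, each joint action of the co-players induces a ranking of a player's own actions. Uncertainty about the co-players turns these rankings into an electorate, and a voting rule selects the best response. They prove that Nash equilibria exist for every upper hemicontinuous rule. They also define correlated equilibria [1, Appx. A.3], without an existence claim. How far does their existence theorem extend to this second concept?

| Co-player's action | Hider's vote | Seeker's vote |
|:-:|:-:|:-:|
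| 0 | $1\sim2\succ0$ | $0\succ2\succ1$ |
| 1 | $0\sim2\succ1$ | $1\succ0\succ2$ |
| 2 | $0\sim1\succ2$ | $2\succ1\succ0$ |

**Figure 1:** Hide-and-seek on a ring of three places. Uniform play is a Nash equilibrium under maximal lotteries. Now let a mediator draw the two actions jointly, and let $p$ be the probability that they coincide. Obedience requires that no deviation be an improvement more often than it is a loss. The seeker can move one place forward (add 1 mod 3), which helps whenever she would have missed and hurts otherwise. Hence $p\ge1/2$. The hider can move to a random other place, which helps when he would have been caught and hurts in half of the remaining cases. Hence $p\le1/3$. No correlated equilibrium exists.

Figure 1 shows that it fails already for two players. In a Nash equilibrium, a player's *lottery* wins her election. A mediator announces a single *action*, which must win by itself, and a Condorcet cycle has no such winner. This alone does not settle the matter, because the mediator also shapes the electorate behind each recommendation. A counterexample must defeat every way of doing so.

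We determine how much this power is worth. For maximal lotteries, we find the exact worst case for strict rankings with any numbers of players and actions, and the exact worst case on every interaction digraph, with and without ties. For general consistent rules, we show that the mediator's power vanishes as the number of players grows, which yields a characterization of the rules that guarantee existence. We also give learning dynamics that attain the digraph bounds, a hardness result, and a tight bound for hidden cardinal payoffs.

## 2 Background & Related Work

We review the notions we need and identify the sources of the ideas we use.

### 2.1 Non-Cooperative Game Theory

A finite game has players $\mathcal N=\{1,\dots,n\}$ and action profiles $\mathcal A=\prod_i\mathcal A_i$. A mediator draws $a$ from a distribution $x\in\Delta(\mathcal A)$ and shows $a_i$ to player $i$. An action is *recommended* if it has positive probability. Classically, $x$ is a correlated equilibrium if each recommended action maximizes conditional expected utility.

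An *interaction digraph* $D$ on $\mathcal N$ has no loops, and an arc $j\to i$ allows $i$'s preferences to depend on $j$'s action. Two opposite arcs form a cycle, and an undirected edge stands for such a pair. A set of players is *acyclic* if it induces no directed cycle. The *fractional dichromatic number* $\chi_f(D)$ (see [6]) is given by
$$\frac1{\chi_f(D)}=\max_\sigma\min_{i\in\mathcal N}\Pr_{S\sim\sigma}[i\in S],\tag{1}$$
where $\sigma$ ranges over distributions on acyclic sets. It equals $n$ on the complete digraph and equals $1$ exactly when $D$ is acyclic. On an undirected graph it is the fractional chromatic number, which is at most $2$ exactly when the graph is bipartite.

### 2.2 Social Choice (Voting) Theory

A *vote* is a weak order on a set of actions, and it is *strict* if it has no ties. A *population* $P$ is a distribution over votes. Let $s_\rho(c,b)$ be $1$, $0$ or $-1$ as vote $\rho$ ranks $c$ above, level with, or below $b$. The *majority margin* is $M_P(c,b)=\mathbb E_{\rho\sim P}\,s_\rho(c,b)$.

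A *rule* $\nu$ assigns to each population a nonempty convex set of lotteries over actions. Write $e_b$ for the point mass on $b$. We say that $b$ *wins outright* if $e_b\in\nu(P)$, and we put $W_b=\{P:e_b\in\nu(P)\}$. A rule is:

- *upper hemicontinuous* (u.h.c.) if its graph is closed;
- *non-imposing* if every $W_b$ is nonempty;
- *neutral* if it commutes with relabeling the actions;
- *population-consistent* if $\nu(P)\cap\nu(Q)\subseteq\nu(\lambda P+(1-\lambda)Q)$ for all $\lambda\in(0,1)$, and *strongly consistent* if equality holds whenever the left side is nonempty;
- *Condorcet-consistent* if $\nu(P)=\{e_c\}$ whenever $M_P(c,b)>0$ for all $b\ne c$.

*Maximal lotteries* (ML) [7, 8] select all $z$ with $\sum_b z_bM_P(c,b)\le0$ for every $c$. They have all of these properties except strong consistency. Under ML, $b$ wins outright iff $M_P(c,b)\le0$ for all $c$. A *positional scoring rule* fixes a real score for each position of a strict vote and elects the actions of highest mean score.

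### 2.3 Ordinal Games and Equilibria

Conitzer [12] studies mediated equilibria that hold for all utilities compatible with ordinal data. Barakat [13] shows, in continuous games, that the coarse correlated equilibria with this kind of robustness are just the mixtures of pure Nash equilibria. Phade and Anantharam [14] show that calibrated learning can miss the correlated equilibria of games with prospect-theoretic preferences. We know of no earlier existence or non-existence result for the correlated concept of [1], beyond the classical case of scoring rules.

Our constructions draw on hat guessing, where each player guesses her own color from the colors she sees. The modular sum in Theorem 1 is a folklore strategy (see [15]). Lemma 3 is essentially Gadouleau's result [16] that, with enough colors, wrong guesses can be forced on a feedback vertex set. Lemma 4 uses Beck–Fiala rounding [18], in the spirit of the balanced guessing strategies of Aggarwal et al. [17]. Colinot and Newman [19] connect $\chi_f$ to elections in a different setting, that of Condorcet winning sets.

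## 3 Context-Ordinal Correlated Equilibria

The first two definitions are from [1]. All votes in this paper are deterministic.

**Definition 1 (Context-Ordinal Game).** A context-ordinal game (COG) specifies a vote $\rho_i(a_{-i})$ on $\mathcal A_i$ for every player $i$ and co-player profile $a_{-i}$. The game is *strict* if all its votes are strict. It is *on $D$* if each $\rho_i$ depends only on the actions of $i$'s in-neighbors in $D$.

Given $x$ and a recommended action $b$ of player $i$, let $P_i^b$ be the distribution of $\rho_i(a_{-i})$ conditional on $a_i=b$.

**Definition 2 (Context-Ordinal Correlated Equilibrium).** A distribution $x$ is a CO-CE under $\nu$ if $e_b\in\nu(P_i^b)$ for every player $i$ and every recommended $b$.

**Definition 3 (Objection Margin).** The objection margin of $x$ is
$$\epsilon(x)=\max_i\ \max_{b\text{ recommended}}\ \max_{c\in\mathcal A_i}M_{P_i^b}(c,b)\in[0,1].$$
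For a game $G$, put $\epsilon^*(G)=\min_x\epsilon(x)$.

The minimum is attained because the sublevel sets of $\epsilon$ are polytopes. A CO-CE under ML exists iff $\epsilon^*(G)=0$.

### 3.1 Existence under Maximal Lotteries

**Theorem 1.** *Let $n,m\ge2$. Over strict COGs with $n$ players and $m$ actions each,*
$$\max_G\epsilon^*(G)=1-\frac2{\min(n,m)}.$$

Strict two-player games therefore always have a CO-CE under ML. With three players and three actions, there is a strict game in which every mediator makes some recommendation that a two-thirds majority rejects.

The extremal game is the *counting game*. Actions lie in $\mathbb Z_m$, and player $i$ prefers smaller values of $(i-\sum_ja_j)\bmod m$. Each player would like to add one to her action unless the sum already equals her index.

The next theorem covers arbitrary interaction structures and ties.

**Theorem 2.** *Let $D$ be any interaction digraph, and allow action sets of any finite size. Then*
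$$\max_{G\text{ strict, on }D}\epsilon^*(G)=\max\Big(0,\,1-\frac2{\chi_f(D)}\Big),\qquad \sup_{G\text{ on }D}\epsilon^*(G)=1-\frac1{\chi_f(D)}.$$

**Corollary 1.** *Under ML, every strict COG on $D$ has a CO-CE iff $\chi_f(D)\le2$. For an undirected graph, this means that it is bipartite. If ties are allowed, every COG on $D$ has a CO-CE iff $D$ is acyclic.*

Ties hurt because a top-ranked action may then collect no votes against a rival, while it still loses to that rival when it is not on top. Our construction makes this happen for almost all of a player's deviations at once. The upper bounds of both theorems are proved in Appx. A and the lower bounds in Appx. B.

The negative results extend beyond ML, by an argument of Young and Levenglick [10] that we repeat in Appx. C.

**Proposition 1.** *Under any Condorcet-consistent, population-consistent rule, every CO-CE $x$ has $\epsilon(x)=0$.*

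### 3.2 Existence under General Voting Rules

Fix $m$ actions per player. Let $V$ be either the set of all strict votes or the set of all votes, and consider games with votes in $V$. Let $d$ be total variation distance on $\Delta(V)$. Then $d(P,W_b)$ is the fraction of votes that must change for $b$ to win outright, which is the margin-of-victory metric of [1, Appx. E.2]. Define
$$\mathrm{MoV}(x)=\max_i\max_{b\text{ recommended}}d(P_i^b,W_b),\qquad \delta(\nu)=\max_{P\in\Delta(V)}\min_b d(P,W_b).$$
The number $\delta(\nu)$ concerns a single election, with no game and no mediator.

**Theorem 3.** *Let $\nu$ be u.h.c., population-consistent and non-imposing, and let $n\ge2$.*

*(a) Every $n$-player COG has a product distribution $x$ with $\mathrm{MoV}(x)\le\delta(\nu)$.*

*(b) In some $n$-player COG, every distribution $x$ has $\mathrm{MoV}(x)\ge\delta(\nu)-m/n$.*

*Hence $\nu$ guarantees a CO-CE for all $n$ iff every population has an outright winner. Otherwise it fails for every $n>m/\delta(\nu)$.*

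In the worst case, then, correlation improves on independent play by at most $m/n$. The proof builds a game that imitates a prescribed population at every single action profile, which leaves the mediator no favorable profiles to select.

**Corollary 2.** *Let $\nu$ be a neutral, u.h.c., strongly consistent rule on strict votes over $m$ actions. It guarantees a CO-CE for all $n$ iff its outright winners, in every population, are the winners of one fixed positional scoring rule.*

Within this class of rules, guaranteeing a correlated equilibrium requires assigning numbers to ranks and maximizing their expectation. Appx. C contains the proofs. It also shows that no fixed number of players would suffice in Theorem 3, and that Corollary 2 needs strong consistency.

**Complexity of CO-CE.** A classical correlated equilibrium of a graphical game can be found in polynomial time [4, 5]. In contrast, Appx. D proves the following.

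**Theorem 4.** *For every $\eta>0$, it is NP-hard to distinguish $\epsilon^*(G)=0$ from $\epsilon^*(G)\ge1-\eta$. Here ties are allowed, and $G$ is given by a digraph and local preference tables, with in-degrees and action sets bounded in terms of $\eta$.*

## 4 Learning and Approximation

### 4.1 Best Responses with Inertia

Simple dynamics attain the upper bounds of Theorem 2. Fix a distribution $\sigma$ on acyclic sets, and let $\theta_i=\Pr_{S\sim\sigma}[i\in S]$. In each round, draw $S\sim\sigma$ independently of the past. The members of $S$ move in a topological order, each to a top-ranked action against the current profile. Everyone else stays put. With orders and tie-breaking fixed, this is a finite Markov chain.

**Lemma 1.** *Under any stationary distribution of this chain, every recommended action $b$ of player $i$ is top-ranked with $P_i^b$-probability at least $\theta_i$.*

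Because the schedule has no memory, a player's current action tells her nothing about whether she has just moved. Stationary distributions also drive the classical existence proof in [3].

### 4.2 Approximating Classical Correlated Equilibria

Our lower bound has a meaning that does not depend on a voting rule or on Definition 2. Suppose the votes come from hidden utilities in $[0,1]$. Let $r(x)$ be the supremum of
$$\mathbb E_x[u_i(c,a_{-i})-u_i(b,a_{-i})\mid a_i=b]$$
over players $i$, recommended actions $b$, deviations $c$, and utilities $u_i:\mathcal A\to[0,1]$ that represent $i$'s votes.

**Corollary 3.** *Over COGs on $D$ with action sets of any finite size, strict or not, $\max_G\inf_x r(x)=1-1/\chi_f(D)$.*

For $n$ players in general, the best guarantee from rankings alone is thus a well-supported $(1-1/n)$-correlated equilibrium. The proof is in Appx. B.

## 5 Conclusion

The existence theorem of [1] does not carry over to correlated equilibria. Under maximal lotteries, it survives on exactly the digraphs with $\chi_f\le2$ when rankings are strict, and only on acyclic digraphs when ties are allowed. Among the consistent rules of Theorem 3, it survives in all games exactly for those that always have an outright winner. Our digraph constructions use large action sets, and the exact worst case for a given digraph and a given number of actions remains open.

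## A Upper Bounds

### A.1 The Dynamics

**Proof of Lemma 1.** Draw $a$ from the stationary distribution $x$, and run one round with set $S$ to obtain $a'$, which also has law $x$. If $i\in S$, no in-neighbor of $i$ moves after $i$ in that round. So $a_i'$ is top-ranked in $\rho_i(a'_{-i})$.

If $i\notin S$, then $a_i'=a_i$. Since $S$ is independent of $a$,
$$\Pr[a_i'=b]=\Pr[a_i'=b,\ i\in S]+(1-\theta_i)\Pr[a_i=b].$$
By stationarity, $\Pr[a_i'=b]=\Pr[a_i=b]$. Hence $\Pr[i\in S\mid a_i'=b]=\theta_i$. ∎

**Proof of the upper bounds in Theorem 2.** Take $\sigma$ optimal in (1), and put $\theta=1/\chi_f(D)$. By Lemma 1, each recommended $b$ is top-ranked with conditional probability at least $\theta$. On that event, $s(c,b)\le0$ for every $c$, so all margins are at most $1-\theta$. If votes are strict, then $s(c,b)=-1$ on that event for every $c\ne b$. The margin of such a $c$ is then at most $1-2\theta$, and the margin of $c=b$ is $0$. ∎

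### A.2 Independent Play

The next lemma is the fixed-point argument behind [1, Theorem 1].

**Lemma 2.** *Let closed sets $Z_1,\dots,Z_m$ cover $\Delta(V)$. Every COG with $m$ actions per player and votes in $V$ has a product distribution with $P_i^b\in Z_b$ for all $i$ and all recommended $b$.*

**Proof.** Given the co-players' mixed strategies, let $P_i$ be the population that they induce for player $i$. Allow her every lottery supported on $\{b:P_i\in Z_b\}$. This correspondence has nonempty convex values and a closed graph, so Kakutani's theorem gives a fixed point. Under the resulting product distribution, $P_i^b=P_i$. ∎

**Proof of the upper bound in Theorem 1.** The complete digraph gives the bound $1-2/n$ by Appx. A.1. For the bound $1-2/m$, apply Lemma 2 to
$$Z_b=\{P:M_P(c,b)\le1-2/m\text{ for all }c\}.$$
That these sets cover is classical (cf. [11]). Indeed, if $P$ lay in none of them, there would be a cycle of $L$ actions, with $2\le L\le m$, in which each action is beaten by the next with margin greater than $1-2/m$. No vote improves at every step of a cycle, so each strict vote's signs sum to at most $L-2$. The average margin is therefore at most $1-2/L\le1-2/m$, a contradiction. ∎

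## B Lower Bounds

For a map $\phi:\mathcal A_i\to\mathcal A_i$, put $g_i^\phi(a)=s_{\rho_i(a_{-i})}(\phi(a_i),a_i)$. Conditioning on $a_i$ shows that
$$\mathbb E_x\,g_i^\phi\le\epsilon(x).\tag{2}$$

### B.1 The Counting Game

**Proof of the lower bound in Theorem 1.** Let $\ell_i(a)=(i-\sum_ja_j)\bmod m\in\{0,\dots,m-1\}$. For fixed $a_{-i}$, this is a bijective function of $a_i$, so the counting game is strict.

Let $\phi(b)=b+1$. Applying $\phi$ lowers $\ell_i$ by one if $\ell_i>0$, and raises it to $m-1$ otherwise. Thus $g_i^\phi=1$ if $\ell_i>0$, and $g_i^\phi=-1$ if $\ell_i=0$.

Put $k=\min(n,m)$. The indices $1,\dots,k$ are distinct modulo $m$, so at most one of these players has $\ell_i=0$. Hence $\sum_{i\le k}g_i^\phi\ge k-2$ at every profile. By (2), $k\,\epsilon(x)\ge k-2$ for every $x$. ∎

### B.2 Interaction Digraphs

**Lemma 3** (after [16]). *Let $D'$ be a loopless digraph that has a cycle. There are a finite set $B$ with $|B|\ge2$ and target functions $t_v$ with values in $B$, each depending only on the values at $v$'s in-neighbors, with the following property. For every assignment $y$ of elements of $B$ to the vertices, the set $\{v:y_v=t_v(y)\}$ is acyclic.*

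**Proof.** Let $\mathcal C$ be the set of directed cycles, mark one vertex on each, and let $B=\{0,1\}^{\mathcal C}$. If $v$ lies on $C$ with predecessor $u$, set
$$t_v(y)_C=y_{u,C}\oplus\mathbf 1[v\text{ is the marked vertex of }C].$$
Set all other coordinates of $t_v$ to $0$. If every vertex of $C$ met its target, adding these equations modulo $2$ around $C$ would give $0=1$. ∎

**Proof of the lower bounds in Theorem 2.** If $D$ is acyclic, both claimed values are $0$. Otherwise, fix an integer $K\ge1$.

*Actions.* Give each player $i$ the $K$ *roles* $(i,1),\dots,(i,K)$. Form a digraph $D'$ on the roles, with an arc $(j,l)\to(i,k)$ for all $l,k$ whenever $j\to i$ is an arc of $D$. Apply Lemma 3 to $D'$, and identify $B$ with $\mathbb Z_q$ by any bijection. An action of player $i$ is a vector $(a_{i,1},\dots,a_{i,K})\in\mathbb Z_q^K$. The targets of her roles depend only on her in-neighbors in $D$.

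*Votes.* Given $a_{-i}$, define the shortfalls
$$\ell_k=(t_{(i,k)}(a)-a_{i,k})\bmod q\in\{0,\dots,q-1\}.$$
In the vector $(\ell_1,\dots,\ell_K)$, replace every entry after the first zero by zero. Player $i$ ranks her actions by this truncated vector, with lexicographically smaller vectors preferred. For $K=1$, the ranking is strict.

*Few players hit.* Say that $i$ *hits* if one of her shortfalls is zero. At every profile, the hitting players form an acyclic set of $D$. Otherwise, choosing a role with zero shortfall from each player on a cycle would contradict Lemma 3. By (1), for every $x$ some player $i$ hits with probability $p\le1/\chi_f(D)$.

*Deviations.* Let $\phi_k$ add one to role $k$ of this player. It changes only $\ell_k$, and there are three cases.

- If $\ell_1,\dots,\ell_k$ are all nonzero, it lowers $\ell_k$, so $g_i^{\phi_k}=1$.
- If $\ell_k$ is the first zero, it raises $\ell_k$ to $q-1$, so $g_i^{\phi_k}=-1$.
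- If a zero occurs before position $k$, the truncated vector is unchanged, so $g_i^{\phi_k}=0$.

Thus $\sum_kg_i^{\phi_k}$ equals $K$ when $i$ does not hit, and is at least $-1$ when she does. By (2), $K\epsilon(x)\ge K(1-p)-p$. Therefore
$$\epsilon(x)\ge1-\frac{1+1/K}{\chi_f(D)}\qquad\text{for every }x.$$
Taking $K=1$ gives the strict bound, and letting $K\to\infty$ gives the bound with ties. ∎

Corollary 1 follows from Theorem 2 and the facts listed after (1).

### B.3 Hidden Utilities

**Proof of Corollary 3.** A deviation gains nothing when $b$ is top-ranked and gains at most $1$ otherwise. So Lemma 1 gives the upper bound.

The lower bound is trivial for acyclic $D$. Otherwise, take the strict game of Appx. B.2 with $K=1$, and any $x$. Some player $i$ hits with probability at most $1/\chi_f(D)$, so the same holds conditionally on one of her recommended actions $b$. Then $c=\phi_1(b)$ is ranked above $b$ with conditional probability at least $1-1/\chi_f(D)$.

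Let $w_i:\mathcal A\to[0,1]$ represent her votes. For $\eta\in(0,1)$, so does
$$u_i(a)=(1-\eta)\,\mathbf 1[a_i\succ b\text{ in }\rho_i(a_{-i})]+\eta\,w_i(a).$$
Under $u_i$, the conditional gain from $c$ is at least $(1-\eta)(1-1/\chi_f(D))-\eta$. Let $\eta\to0$. ∎

## C Voting Rules

### C.1 Condorcet-Consistent Rules

**Proof of Proposition 1.** Suppose $e_b\in\nu(P)$ but $M_P(c,b)=\gamma>0$. Let $Q$ consist of strict votes with $b$ and $c$ in the top two places, mixed so that $M_Q(b,c)=\gamma/4$. Then $\nu(Q)=\{e_b\}$, so $e_b\in\nu(R)$ for $R=\frac13P+\frac23Q$.

In $R$, action $c$ beats $b$ by $\gamma/6$ and beats every other action by at least $1/3$. Hence $\nu(R)=\{e_c\}$, a contradiction. So an outright winner never loses by a positive margin. ∎

### C.2 Imitating a Population

For $f:V\to[0,1]$, write $f(P)$ for its mean under $P$.

**Lemma 4.** *Given $P\in\Delta(V)$ and $f_1,\dots,f_m:V\to[0,1]$, there is an $n$-player COG with actions $\{1,\dots,m\}$ and votes in $V$ such that, at every profile $a$,*
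$$\Big|\sum_if_{a_i}(\rho_i(a_{-i}))-\sum_if_{a_i}(P)\Big|\le m.$$

**Proof.** Call a pair $(i,a_{-i})$ a *line*. Each line contains $m$ profiles. Give every line a distribution $Q_{(i,a_{-i})}$, initially $P$, and track
$$F(a)=\sum_if_{a_i}(Q_{(i,a_{-i})}).$$
A line is *open* if its distribution is not a point mass. A profile is *guarded* if it lies on more than $m$ open lines.

Suppose there are $L\ge1$ open lines and $R$ guarded profiles. Counting incidences gives $(m+1)R\le mL$, so $R<L$. On each open line, choose two votes in its support, and introduce a real variable for the mass moved from one to the other. Keeping $F$ fixed at all guarded profiles imposes $R$ homogeneous linear equations on these $L$ variables, so there is a nonzero solution. Move in that direction until some positive mass first reaches zero.

Supports never grow, and one shrinks at each step. The process therefore ends with a point mass on every line, and these define the votes.

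The value $F(a)$ is unchanged while $a$ is guarded. Once $a$ is unguarded, at most $m$ of its lines can ever change again. Each contributes a term in $[0,1]$, so the total change in $F(a)$ is at most $m$. ∎

**Proof of Theorem 3.** Write $\delta=\delta(\nu)$. By the three assumptions, each $W_b$ is closed, convex and nonempty.

(a) Apply Lemma 2 to the sets $Z_b=\{P:d(P,W_b)\le\delta\}$.

(b) Choose $P$ with $d(P,W_b)\ge\delta$ for all $b$. We have $d(P,Q)=\max_f(f(P)-f(Q))$, where $f$ ranges over maps $V\to[0,1]$. The minimax theorem therefore gives functions $f_b:V\to[0,1]$ with
$$f_b(Q)\le f_b(P)-\delta\qquad\text{for all }Q\in W_b.$$
Take the game of Lemma 4 and any $x$, and put $\mu=\mathrm{MoV}(x)$. For each recommended $b$, the population $P_i^b$ is within distance $\mu$ of $W_b$. So $f_b(P_i^b)\le f_b(P)-\delta+\mu$. Averaging over recommendations and summing over players,
$$-m\le\mathbb E_x\sum_i\big[f_{a_i}(\rho_i(a_{-i}))-f_{a_i}(P)\big]\le n(\mu-\delta).$$
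This proves (b).

Finally, the sets $W_b$ are closed. So $\mathrm{MoV}(x)=0$ iff $x$ is a CO-CE, and $\delta=0$ iff every population has an outright winner. ∎

### C.3 Scoring Rules

We use Young's theorem [9]. Let $C$ assign a nonempty set of winners to each finite nonempty list of strict votes. Suppose that:

1. $C$ is anonymous and neutral.
2. $C(U+U')=C(U)\cap C(U')$ whenever this intersection is nonempty, where $+$ joins lists.
3. If $C(U)=\{b\}$, then for every $U'$ we have $C(NU+U')=\{b\}$ for all large $N$.

Then $C$ is a positional scoring rule for some real score vector.

**Proof of Corollary 2.** Scoring winners always exist, so Lemma 2 with $Z_b=W_b$ gives the "if" direction.

Conversely, suppose $\nu$ guarantees a CO-CE. Then some $W_b$ is nonempty, and by neutrality all of them are. By Theorem 3, every population has an outright winner. Let $C(U)$ be the set of outright winners in the empirical population of $U$.

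Condition 1 is immediate, and condition 2 follows from strong consistency. For condition 3, the population of $NU+U'$ tends to that of $U$. It therefore eventually avoids every closed set $W_c$ with $c\ne b$, and so lies in $W_b$. By Young's theorem, each $W_b$ has the same rational points as the winning region $Y_b$ of a fixed scoring rule.

The set $Y_b$ has nonempty interior in $\Delta(V)$. For constant scores it is the whole simplex. Otherwise, $b$ is the unique winner when it occupies a fixed position of maximum score and the other actions are ordered uniformly at random.

A closed convex set with nonempty interior is the closure of its rational points. This gives $Y_b\subseteq W_b$. Then $W_b$ also has nonempty interior, and so $W_b=Y_b$. ∎

**Remark.** On strict votes, let $\tau_b(P)$ be the share ranking $b$ first. For an integer $k\ge2$, define
$$\nu_k(P)=\{z:z_b\le k\,\tau_b(P)\text{ for all }b\}.$$
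This rule is neutral, u.h.c., population-consistent and non-imposing, and $b$ wins outright iff $\tau_b\ge1/k$.

For $m>k$, the rule guarantees a CO-CE exactly when $n\le k$. Existence follows from Lemma 1. For $n>k$, some player in the counting game plays her top action with probability at most $1/\min(n,m)<1/k$, so existence fails. Taking $m=2k$ gives $\delta(\nu_k)=1/(2k)$. Counterexamples can thus require more than $1/(2\delta)$ players.

For $k=m\ge3$, the rule always has an outright winner. It is not a scoring rule: two actions win together on an open set of populations, which forces constant scores, yet not every action always wins. So population-consistency cannot replace strong consistency in Corollary 2.

## D Complexity

We use the hardness of label cover [20, 21]. For each $\gamma>0$ there is a finite alphabet $\Sigma$ for which the following problem is NP-hard. Given variables over $\Sigma$ and constraints on pairs of them, distinguish satisfiable instances from those in which every assignment satisfies at most a fraction $\gamma$ of the constraints.

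**Proof of Theorem 4.** Choose $\gamma>0$ and $k\ge3$ with $(1-\gamma)(1-2/k)\ge1-\eta$. For each variable, create a player with action set $\Sigma$ who is always indifferent. For each constraint, create $k$ players with action set $\mathbb Z_k$. They are indifferent among all their actions when the constraint is satisfied, and otherwise vote as in the $k$-player counting game among themselves. Each player depends on at most $k+1$ others.

A satisfying assignment, extended arbitrarily, is a profile at which everyone is indifferent. In that case $\epsilon^*=0$.

In the other case, every $x$ violates some constraint with probability at least $1-\gamma$. For the $k$ players of that constraint and $\phi(b)=b+1$, the sum $\sum_ig_i^\phi$ equals $k-2$ when the constraint is violated and $0$ otherwise. By (2), $\epsilon(x)\ge(1-\gamma)(1-2/k)\ge1-\eta$. ∎
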